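# Cone Superadditivity with a Margin for the Coefficients of Stable Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a(k)$ be the coefficients of a homogeneous stable polynomial in $n$ variables, assumed nonnegative. The support of $a$ is known to be M-convex, but $-\log a$ need not be an M-convex function. This paper shows that the basic inequalities of M-convexity hold for $-\log a$ without error terms, at scales that depend on $n$ and not on the degree. For integer vectors $x,y$ with component sum zero, we prove $a(z)a(z+x+y)\le a(z+x)a(z+y)$ whenever each positive partial sum $x(X)$ satisfies $y(X)\ge n^3x(X)$. Consequently, the coefficients are log-concave in every lattice direction at step length at least $n^3$, and $\log a$ satisfies Jensen's inequality on every residue class modulo $2n^4$. The exchange axiom holds in any coordinate in which two points differ by at least $2n-1$, and every mode is within $n-1$ of the mean in each coordinate. The bound $2n-1$ has optimal order and the bound $n-1$ is sharp. Whether the margin $n^3$ is needed remains open.

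**Keywords:** stable polynomial, M-convex function, superadditivity, Newton's inequalities, exchange axiom, strongly Rayleigh measure

## 1 Introduction

The coefficients of a real-rooted polynomial with nonnegative coefficients form a log-concave sequence, by Newton's inequalities. Stable polynomials are the multivariate counterpart of real-rooted polynomials. They include the generating polynomials of spanning trees, of mixed discriminants and of strongly Rayleigh measures [3, 7, 21]. They are also closely tied to discrete convex analysis [16]. Brändén showed that the support of a homogeneous stable polynomial is an M-convex set [4], and that over Puiseux series the orders of its coefficients form an M-convex function [5]. These results concern the zero pattern and the orders of magnitude of the coefficients. The real coefficients themselves can violate the exchange axiom (Example 3.2).

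This paper asks how much discrete convexity the real coefficients $a(k)$ retain. We study the inequality

$$a(z)\,a(z+x+y)\le a(z+x)\,a(z+y).\tag{1.1}$$

Put $V=\{1,\dots,n\}$, where $n\ge2$, and $x(X)=\sum_{v\in X}x_v$. Two vectors $x,y$ are *M-compatible* if $x(X)y(X)\ge0$ for all $X\subseteq V$. Kobayashi, Murota and Weismantel [11, Theorem 4.2] proved that (1.1) holds for all M-compatible integer vectors when $-\log a$ is M-convex. They called this property M-cone superadditivity. For $x=y$ it is log-concavity in the direction $x$.

For stable polynomials, the cases of (1.1) in which $x$ and $y$ are differences of unit vectors with a common positive or a common negative index follow from the Newton and Rayleigh inequalities. See [5, 19] for such rhombus inequalities. The known results for general directions carry correction factors. Gurvits [10, Theorem 4.2] proved multivariate Newton inequalities with factors of van der Waerden type. Anari, Liu, Oveis Gharan, Vinzant and Vuong [1] proved approximate exchange inequalities. Bathija, Rohatgi and Soskin [2] showed that the linear inequalities valid for M-convex functions correspond to the monomial inequalities valid, up to constants, for Lorentzian polynomials. Exact log-concavity along all lines was proved by Leake and Mohammadi Yekta [13] for weighted solution counts of unimodular systems. This covers products of linear forms, but not general stable polynomials.

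Our aim is to obtain exact inequalities for all homogeneous stable polynomials with nonnegative coefficients, uniformly in the degree. The main result, Theorem 3.1, gives (1.1) for integer vectors with $x(V)=y(V)=0$ under the condition

$$x(X)>0\ \Longrightarrow\ y(X)\ge n^3x(X)\qquad(X\subseteq V).\tag{1.2}$$

It yields multivariate Newton inequalities on sublattices, with no correction factor (Theorem 3.2). We also prove the exchange axiom at distance $2n-1$ (Theorem 3.4) and a sharp multivariate form of Darroch's theorem on the mode and the mean (Theorem 3.5). As an application, for edge weights in $\{0,\dots,\Delta\}$, the number of spanning trees of given total weight is log-concave along residue classes, with a modulus depending only on $\Delta$ (Corollary 3.3).

The proofs have two parts. First, conditioning a coordinate to exceed its mean by at least one cannot raise the mean of any other coordinate. This allows ratios of adjacent coefficients to be compared with exponential tilts. Second, a cut condition and a flow argument decompose $x$ into unit exchanges, none of which decreases a suitably tilted coefficient.

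We do not prove (1.1) for all M-compatible pairs, except when $n\le4$ (Remark 5.1), and we know no counterexample.

Section 2 explains what (1.1) with a margin implies for optimization and counting. Section 3 states the results on stable polynomials. Section 4 treats means and tilts and proves Theorems 3.4 and 3.5. Section 5 proves Theorems 3.1 and 3.2, and Section 6 lists open questions.

## 2 Application to Optimization and Counting

Let $Z=\{x\in\mathbf Z^n\mid x(V)=0\}$. For $x,y\in Z$ we say that $y$ *dominates* $x$ if (1.2) holds. A pair $(x,y)\in Z^2$ is *admissible* if $x$ is a sum of vectors of $Z$, each dominated by $y$. Admissible pairs are M-compatible.

Let $\mathcal W$ be the class of functions $a:\mathbf Z^n\to\mathbf R_+$ that have finite support, contained in a hyperplane $k(V)=\text{const}$, and that satisfy (1.1) for all $z$ and all admissible pairs. Theorem 3.1 will show that the coefficients of stable polynomials give members of $\mathcal W$.

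An *M-cone* is a cone in the hyperplane $x(V)=0$ obtained by imposing one of $x(X)\ge0$ and $x(X)\le0$ for each $X\subseteq V$. There are finitely many M-cones, all pointed and rational. Let $H$ be the union of their Hilbert bases, and put

$$M_n=n^3\max\{h(X)\mid h\in H,\ X\subseteq V\}.$$

Suppose that $y=\sum_h\nu_hh$, where the $\nu_h$ are nonnegative integers and the integer vectors $h$ lie in one M-cone. If $h(X)>0$ for one of them, then $y(X)\ge\nu_hh(X)$. Hence

$$\nu_h\ge n^3\ \Longrightarrow\ y\text{ dominates }h.\tag{2.1}$$

The next lemma replaces the ratio in (1.2) by an additive margin.

**Lemma 2.1.** *Let $x,y\in Z$. If $y(X)\ge M_n$ whenever $x(X)>0$, then $(x,y)$ is admissible.*

*Proof.* Write $x$ as a sum of Hilbert basis elements of an M-cone containing it. If a summand $h$ has $h(X)>0$, then $x(X)>0$, and so $y(X)\ge M_n\ge n^3h(X)$. □

Part (1) below says that $-\log a$ is cone superadditive, in the sense of [11], on every coset of $M_nZ$. The conic partition does not depend on $a$. Part (2) is an optimality criterion of the type introduced by Murota, Saito and Weismantel [17].

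**Theorem 2.2.** (1) *Let $x,y\in M_nZ$. Suppose that the subsets $X\subseteq V$ can be ordered so that both $x(X)$ and $y(X)$ are nonincreasing. Then (1.1) holds for all $a\in\mathcal W$ and all $z$.*

(2) *For every integer matrix $A$ with $n$ columns there is a finite set $T\subseteq Z\cap\ker A$ with the following property. If $a\in\mathcal W$, $a(k)>0$ and $a(k+h)\le a(k)$ for all $h\in T$, then $k$ maximizes $a$ over $\{l\in\mathbf Z^n\mid Al=Ak\}$.*

*Proof.* (1) The families $\{X\mid x(X)>0\}$ and $\{X\mid y(X)>0\}$ are nested. By symmetry, assume that the first is contained in the second. Then Lemma 2.1 applies.

(2) For each M-cone $C$, put into $T$ all sums $\sum_h\nu_hh$ with integers $0\le\nu_h\le n^3$, where $h$ runs over the Hilbert basis of $C\cap\ker A$. Fix $C$ and let $e=\sum_h\nu_hh$ with arbitrary $\nu_h\in\mathbf Z_+$. We show $a(k+e)\le a(k)$ by induction on $\sum_h\nu_h$. If $e\notin T$, then some $\nu_h$ exceeds $n^3$, and $(h,e-h)$ is admissible by (2.1). Therefore

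$$a(k)a(k+e)\le a(k+h)a(k+e-h)\le a(k)^2.\qquad□$$

We next consider sums over the level sets of a linear function. For fixed $c\in\mathbf Z^n$, put

$$S_a(b)=\sum_{k:\ c^\top k=b}a(k)\qquad(b\in\mathbf Z).$$

**Theorem 2.3.** *For every $c\in\mathbf Z^n$ there is a positive integer $M$ such that*

$$S_a(b)\,S_a(b+M+j)\le S_a(b+M)\,S_a(b+j)\tag{2.2}$$

*for all $a\in\mathcal W$ and all integers $b$ and $j\ge M$. In particular, $S_a$ is log-concave, with no internal zeros, along each residue class modulo $M$.*

The second half of the proof adapts the pairing argument of Csikvári–Imolay [8] and Leake–Mohammadi Yekta [13].

*Proof.* Let $L\ge1$ be a common multiple of the positive numbers $c^\top h$ with $h\in H$. Put $M=|H|L(n^3+L)$ and fix $j\ge M$.

We claim that every $e\in Z$ with $c^\top e=M+j$ has the form $e=x+y$ with $(x,y)$ admissible and $c^\top x=M$. Start with $x=0$ and $y=e=\sum_h\nu_hh$, expanded in the Hilbert basis of an M-cone. As long as $c^\top y\ge M$, some $h$ has $c^\top h>0$ and $\nu_h\ge n^3+L$. Move $L/(c^\top h)$ copies of this $h$ from $y$ to $x$. After $M/L$ such moves we have $c^\top x=M$. Every $h$ that was used keeps at least $n^3$ copies in $y$, so the claim follows from (2.1).

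Fix $s$, and let $\mathcal W_s$ consist of the members of $\mathcal W$ with at most $s$ nonzero values. Let $R\ge0$ be the least constant such that

$$S_a(b)S_a(b+M+j)\le R\,S_a(b+M)S_a(b+j)\qquad(a\in\mathcal W_s,\ b\in\mathbf Z).\tag{2.3}$$

By the claim, each term $a(k)a(l)$ on the left is at most some term of $S_a(b+M)S_a(b+j)$. Hence $R\le s^2$ is finite.

Let $a\in\mathcal W_s$. For $\sigma\in\mathbf Z^n$ with $c^\top\sigma=2b+M+j$, put $a_\sigma(k)=a(k)a(\sigma-k)$. The validity of (1.1) for all $z$ is preserved by reflections and products, so $a_\sigma\in\mathcal W_s$. Moreover $S_{a_\sigma}(\beta)=S_{a_\sigma}(2b+M+j-\beta)$ for all $\beta$. Thus (2.3) for $a_\sigma$ gives

$$S_{a_\sigma}(b)\le\sqrt R\,S_{a_\sigma}(b+M).$$

Summing over $\sigma$ gives (2.3) for $a$ with $\sqrt R$ in place of $R$. Hence $R\le\sqrt R$, and $R\le1$. □

## 3 Stable Polynomials

### 3.1 Preliminaries

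We write $\chi_v$ for the $v$th unit vector, $\chi_X$ for the characteristic vector of $X$, and $\mathbf 1=\chi_V$. A vector $\chi_u-\chi_v$ with $u\ne v$ is called a *root*. For $x\in\mathbf R^n$ with $x(V)=0$, put

$$|x|=\sum_v\max(x_v,0)=\sum_v\max(-x_v,0).$$

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. By a *stable form* we mean a homogeneous stable polynomial

$$p(\xi)=\sum_ka(k)\,\xi_1^{k_1}\cdots\xi_n^{k_n}$$

with nonnegative coefficients. Its degree is denoted by $d$, and $a$ is extended by zero to $\mathbf Z^n$. We regard $p$ as the generating polynomial of a random vector $N$ with $\Pr(N=k)=a(k)/p(\mathbf 1)$. Its *mean* is $m=\mathrm E\,N$.

We use three known facts.

**(S1)** Each of the following operations takes stable polynomials to a stable polynomial or to zero: multiplication, scaling a variable by a positive number, identifying variables, differentiation, and substituting a real number for a variable [21]. Hence so does extracting the coefficient of $\xi_v^j$.

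**(S2)** The homogenization of a stable polynomial with nonnegative coefficients is stable [3, Theorem 4.5]. Our results therefore also apply to such polynomials in $n-1$ variables without the assumption of homogeneity.

**(S3)** Let $B(\xi)=\sum_jb_j\xi^j\neq0$ have nonnegative coefficients and only real zeros, and let $\mu=B'(1)/B(1)$ be its mean. Then $(b_j)$ is log-concave with no internal zeros. By Darroch's theorem [9] (see also [18]), every mode differs from $\mu$ by less than one. Thus, for integers $j$,

$$\mu\le j-1\ \Longrightarrow\ b_j\le b_{j-1},\qquad\quad\mu\ge j\ \Longrightarrow\ b_j\ge b_{j-1}.\tag{3.1}$$

A stable form is *full* if $a(k)>0$ for all $k\in\mathbf Z_+^n$ with $k(V)=d$. Substituting $\xi_v+\varepsilon(\xi_1+\dots+\xi_n)$ for each $\xi_v$, with $\varepsilon>0$, turns any stable form into a full one. Multiplication by $(\xi_1\cdots\xi_n)^s$ translates $a$ by $s\mathbf 1$.

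Suppose we wish to prove a weak inequality among the coefficients at finitely many points of the hyperplane $k(V)=d$, or one of finitely many such inequalities. By translating first and then letting $\varepsilon\to0$, we may assume that $p$ is full and that all components of these points are as large as we like. We call this the *standard reduction*.

### 3.2 Cone superadditivity

The following are our main results. Their proofs are given in Section 5.

**Theorem 3.1.** *Let $p$ be a stable form in $n$ variables. Then*

$$a(z)\,a(z+x+y)\le a(z+x)\,a(z+y)$$

*for every $z\in\mathbf Z^n$ and every admissible pair $(x,y)$. In particular, this holds for $x,y\in Z$ if $y(X)\ge n^3x(X)$ whenever $x(X)>0$. It also holds if $y(X)\ge M_n$ whenever $x(X)>0$.*

**Theorem 3.2.** *Let $p$ be a stable form in $n$ variables.*

(1) *For all $z,x\in\mathbf Z^n$ and every integer $q\ge n^3$,*

$$a(z)^2\ge a(z-qx)\,a(z+qx).$$

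(2) *Let $z,k^1,\dots,k^s\in\mathbf Z^n$ be congruent modulo $2n^4$. If $z=\sum_i\lambda_ik^i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$, then*

$$a(z)\ge\prod_ia(k^i)^{\lambda_i}.$$

Theorem 3.1 says that $a\in\mathcal W$, so Theorems 2.2 and 2.3 apply. In the latter, the dependence on the number of variables can be removed.

**Corollary 3.3.** *For every integer $\Delta\ge1$ there is an integer $M\ge1$ with the following property. Let $g$ be a stable polynomial with nonnegative coefficients, in any number of variables, and let $c_e\in\{0,\dots,\Delta\}$. Then the coefficients of $g(\xi^{c_1},\xi^{c_2},\dots)$ are log-concave, with no internal zeros, along each residue class modulo $M$.*

*Proof.* Homogenize $g$ with a variable of weight zero, and identify variables of equal weight. This gives a stable form in $\Delta+1$ variables. Apply Theorem 2.3 with $c=(0,1,\dots,\Delta)$. □

The spanning tree polynomial of a connected graph is stable [7]. Corollary 3.3 therefore applies to the number of spanning trees of given total weight. For weights zero and one, log-concavity holds with $M=1$ by a theorem of Stanley [20]. For weights zero and two a modulus is already necessary. Convexity on residue classes was established by Ligthart [14] in a different setting, for optimal values of separable convex integer programs.

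**Remark 3.1.** M-compatibility is necessary for (1.1) to hold for all stable forms and all $z$. Suppose that $x,y\in Z$ and $x(X)>0>y(X)$. Put $\ell=\sum_{v\in X}\xi_v$ and $\ell'=\sum_{v\notin X}\xi_v$. The support of $\ell^\alpha(\ell+\ell')^\beta(\ell')^\gamma$ is cut out of the simplex by $\alpha\le k(X)\le\alpha+\beta$. Take $z$ with large components, and choose the exponents so that the degree is $z(V)$ and this interval has endpoints $z(X)$ and $(z+x+y)(X)$. Then the left side of (1.1) is positive, while $a(z+x)=0$. ■

The results do not extend to the larger class of Lorentzian polynomials [6], whatever margin is allowed.

**Example 3.1.** Let $b(k)$ be the coefficients of $(\xi_1+\xi_2)^{2q}(\xi_1+\xi_3)^{2q}$, and write $k!=k_1!k_2!k_3!$. By [6, Corollary 3.8], the polynomial

$$\sum_k\frac{k!\,b(k)}{(k+s\mathbf 1)!}\,\xi^{k+s\mathbf 1}$$

is Lorentzian for every integer $s\ge0$. Let $a$ denote its coefficients, and put $z=(2q,q,q)+s\mathbf 1$ and $x=(2,-1,-1)$. Then

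$$\lim_{s\to\infty}\frac{a(z-qx)\,a(z+qx)}{a(z)^2}=\binom{4q}{2q}\Big/\binom{2q}{q}^2>1.$$

Thus log-concavity fails in this class at every step length $q\ge1$, already for $n=3$. ■

### 3.3 Exchange property

The next two theorems are proved in Section 4.3. The first is the exchange axiom for $-\log a$, restricted to coordinates in which the two points are far apart.

**Theorem 3.4.** *Let $p$ be a stable form in $n$ variables, and suppose that $a(k)>0$, $a(l)>0$ and $l_u-k_u\ge2n-1$. Then there is $v$ with $l_v<k_v$ such that*

$$a(k)\,a(l)\le a(k+\chi_u-\chi_v)\,a(l-\chi_u+\chi_v).$$

**Theorem 3.5.** *Let $p$ be a stable form in $n$ variables with mean $m$. Let $a(k)>0$ and $u\in V$.*

(1) *If $a(k+\chi_u-\chi_v)\le a(k)$ for all $v$, then $m_u\le k_u+n-1$.*

(2) *If $a(k-\chi_u+\chi_v)\le a(k)$ for all $v$, then $m_u\ge k_u-n+1$.*

*In particular, every maximizer $k$ of $a$ satisfies $\|k-m\|_\infty\le n-1$.*

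**Example 3.2.** The threshold in Theorem 3.4 cannot be lower than $n/2$ for even $n\ge4$. Split $V$ into sets $S,T$ of size $h=n/2$. Let $U$ be the unitary Fourier matrix of order $h$, so that $|U_{uv}|^2=1/h$. Then

$$p=\det\bigl(\operatorname{diag}(\xi_S)+U\operatorname{diag}(\xi_T)U^*\bigr)^{h-1}$$

is a stable form [7]. Put $k=(h-1)\chi_T$ and $l=(h-1)\chi_S$. The Cauchy–Binet formula gives $a(k)=a(l)=1$ and

$$a(k+\chi_u-\chi_v)=a(l-\chi_u+\chi_v)=\frac{h-1}h<1\qquad(u\in S,\ v\in T).\quad■$$

**Example 3.3.** The bound in Theorem 3.5 is sharp. The form $\prod_{v\ne u}(\xi_u+s\xi_v)^s$ has a largest coefficient at a point with $k_u=0$. Its mean satisfies $m_u=(n-1)s/(s+1)$, which tends to $n-1$ as $s\to\infty$. ■

## 4 Means and Tilts

### 4.1 Conditioning

We eliminate one variable at a time while preserving an inequality, as in Gurvits's capacity method [10] and the barrier method of Marcus, Spielman and Srivastava [15]. The basic step involves two variables. Part (1) below is the known Rayleigh inequality, and part (2) is what we need.

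**Lemma 4.1.** *Let $g(\xi,\eta)$ be stable with nonnegative coefficients, and let $(N_1,N_2)$ be the associated random vector.*

(1) *We have $g\,\partial_\xi\partial_\eta g\le\partial_\xi g\,\partial_\eta g$ on $\mathbf R_+^2$. In particular, $\operatorname{Cov}(N_1,N_2)\le0$.*

(2) *Suppose that $\Pr(N_1=j)>0$. If $\mathrm E\,N_1\le j-1$, then $\mathrm E[N_2\mid N_1=j]\le\mathrm E\,N_2$. If $\mathrm E\,N_1\ge j+1$, then $\mathrm E[N_2\mid N_1=j]\ge\mathrm E\,N_2$.*

*Proof.* Put $B(\xi)=g(\xi,1)$ and $A(\xi)=\partial_\eta g(\xi,1)$. By (S1), the zeros of $B$ are real and nonpositive. If $\operatorname{Im}\xi>0$, all zeros $\omega$ of $g(\xi,\cdot)$ satisfy $\operatorname{Im}\omega\le0$. Hence

$$\operatorname{Im}\frac{A(\xi)}{B(\xi)}=\sum_\omega\operatorname{Im}\frac1{1-\omega}\le0.$$

It follows that the poles of the real rational function $A/B$ are simple and have positive residues. A coefficient of $A$ vanishes whenever the corresponding coefficient of $B$ does, so there is no pole at $0$ or $\infty$. Therefore

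$$\frac{A(\xi)}{B(\xi)}=\alpha+\sum_i\frac{\gamma_i}{\xi+\theta_i},\qquad\gamma_i>0,\quad\theta_i>0,\quad B(-\theta_i)=0.\tag{4.1}$$

This function is nonincreasing for $\xi>0$, which proves (1) for $\xi>0$ and $\eta=1$. Scaling $\eta$ and taking limits gives (1) in general.

For (2), put $B_i(\xi)=B(\xi)/(\xi+\theta_i)=\sum_jb_{i,j}\xi^j$. Then $A=\alpha B+\sum_i\gamma_iB_i$. The coefficient of $\xi^j$ in $B$ equals $b_{i,j-1}+\theta_ib_{i,j}$ for each $i$. Thus

$$\mathrm E[N_2\mid N_1=j]=\alpha+\sum_i\frac{\gamma_ib_{i,j}}{b_{i,j-1}+\theta_ib_{i,j}},\qquad\mathrm E\,N_2=\alpha+\sum_i\frac{\gamma_i}{1+\theta_i}.$$

The polynomial $B_i$ is real-rooted with nonnegative coefficients, and its mean is $\mathrm E\,N_1-1/(1+\theta_i)$. This is at most $j-1$ in the first case and at least $j$ in the second. By (3.1), we have $b_{i,j}\le b_{i,j-1}$ in the first case and $b_{i,j}\ge b_{i,j-1}$ in the second. Comparing the two sums term by term proves (2). □

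**Lemma 4.2.** *Let $p$ be a stable form with mean $m$, and let $k\in\mathbf Z^n$ and $u\in V$.*

(1) *If $m_w\le k_w-1$ for all $w\ne u$, then $a(k)\le a(k+\chi_u-\chi_v)$ for all $v\ne u$.*

(2) *If $m_w\ge k_w+1$ for all $w\ne u$, then $a(k)\le a(k-\chi_u+\chi_v)$ for all $v\ne u$.*

*Proof.* We prove (1). Assume $a(k)>0$ and fix $v\ne u$. Condition successively on the events $N_w=k_w$ for $w\notin\{u,v\}$. Each has positive conditional probability. By (S1), the generating polynomials of the conditional laws and of their marginals are stable.

By Lemma 4.1(2), one conditioning does not increase the mean of any remaining coordinate. Hence the hypothesis on the means persists for the next step. At the end, $N_v$ has a real-rooted generating polynomial with mean at most $k_v-1$. By (3.1), the value $k_v-1$ is at least as likely as $k_v$. Since $N_u+N_v$ is now constant, this is the assertion.

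The proof of (2) is the same, with the inequalities on the means reversed. □

### 4.2 Tilting

Let $p$ be a full stable form. Its *tilt* by $t\in\mathbf R^n$ is the stable form with coefficients $a(k)e^{t^\top k}$. We denote the mean of the tilt by $m(t)$.

Every positive real vector $\alpha$ with $\alpha(V)=d$ equals $m(t)$ for some $t$. Indeed, the function $\log\sum_ka(k)e^{t^\top(k-\alpha)}$ is constant along $\mathbf 1$ and coercive modulo $\mathbf 1$. At a minimizer its gradient $m(t)-\alpha$ vanishes. Lemma 4.2 therefore has the following consequence.

**Lemma 4.3.** *Let $p$ be full, let $u\in V$, and let $k\in\mathbf Z^n$ satisfy $k(V)=d$ and $k\ge n\mathbf 1$.*

(1) *There is $t$ with $m(t)=k+(n\chi_u-\mathbf 1)$. It satisfies $a(k)\le a(k+\chi_u-\chi_v)e^{t_u-t_v}$ for all $v$.*

(2) *There is $t'$ with $m(t')=k-(n\chi_u-\mathbf 1)$. It satisfies $a(k)\le a(k-\chi_u+\chi_v)e^{t'_v-t'_u}$ for all $v$.*

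We also need to compare the means of different tilts. Part (1) below is the familiar gross substitutes property (cf. [16, Chapter 11]).

**Lemma 4.4.** (1) *If $(t-t')_u\ge(t-t')_v$ for all $u\in X$ and $v\notin X$, then $m(t)(X)\ge m(t')(X)$.*

(2) *Let $k(V)=d$. If $t$ is the componentwise minimum, or the componentwise maximum, of $t^1,\dots,t^s$, then*

$$|m(t)-k|\le\sum_i|m(t^i)-k|.$$

*Proof.* (1) The Jacobian of $m$ is the covariance matrix of the tilted law. Its rows sum to zero by homogeneity. Its off-diagonal entries $-c_{uv}$ are nonpositive by Lemma 4.1(1). Put $\delta=t-t'$. Along the segment from $t'$ to $t$, the derivative of $m(\cdot)(X)$ is

$$\sum_{u\in X,\ v\notin X}c_{uv}(\delta_u-\delta_v)\ge0.$$

(2) Let $t$ be the minimum. For each $w$ choose $i$ with $t_w=t^i_w$. Then $t-t^i$ is largest at $w$, so $m_w(t)\ge m_w(t^i)$ by (1). Hence

$$\max(k_w-m_w(t),0)\le\sum_i\max(k_w-m_w(t^i),0).$$

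Sum over $w$. For the maximum, argue in the same way with $m_w-k_w$. □

### 4.3 Exchange property

*Proof of Theorem 3.4.* Make the standard reduction. Take $t$ from Lemma 4.3(1) for $k$, and $t'$ from Lemma 4.3(2) for $l$. Put $\delta=t-t'$. For every $v$,

$$a(k)a(l)\le a(k+\chi_u-\chi_v)\,a(l-\chi_u+\chi_v)\,e^{\delta_u-\delta_v}.\tag{4.2}$$

Let $X$ be the set on which $\delta$ is largest. By Lemma 4.4(1), some $v\in X$ has $m_v(t)\ge m_v(t')$. Since

$$m_u(t)=k_u+n-1<l_u-n+1=m_u(t'),$$

we have $v\ne u$. Thus $k_v-1\ge l_v+1$, and the exponential factor in (4.2) is at most one. □

*Proof of Theorem 3.5.* (1) Scaling $\xi_u$ by a number slightly below one makes the assumed inequalities strict for $v\ne u$. Strict inequalities survive the standard reduction, and the mean is continuous in the coefficients. So we may assume strictness and apply Lemma 4.3(1). It gives $t_u>t_v$ for all $v\ne u$. By Lemma 4.4(1),

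$$m_u(0)\le m_u(t)=k_u+n-1.$$

(2) Scale $\xi_u$ by a number slightly above one, and use Lemma 4.3(2) in the same way. □

## 5 Proof of Cone Superadditivity

### 5.1 Unit exchanges

In Sections 5.1 and 5.2, $p$ is a full stable form with mean $m$, and $k\in\mathbf Z^n$ satisfies $k(V)=d$. For a root $r$ and $k\ge\mathbf 0$, put

$$\rho_r(k)=a(k+r)/a(k).$$

We start with the rhombus inequalities.

**Lemma 5.1.** (1) *Inequality (1.1) holds if $x$ and $y$ are roots with the same positive index or the same negative index.*

(2) *Let $r,r_1,\dots,r_j$ be roots and $k\ge(j+1)\mathbf 1$. Then*

$$\rho_r(k+r_1+\dots+r_j)\ge\rho_r(k+jr).$$

*Proof.* (1) We may assume $a(z)>0$. For $x=y$ the assertion follows from (S1) and (S3).

Let $x=\chi_u-\chi_v$ and $y=\chi_w-\chi_v$ with $u\ne w$. Extract the coefficient of $\xi_i^{z_i}$ for all $i\notin\{u,v,w\}$, and set $\xi_v=1$. Then differentiate $z_u$ times in $\xi_u$ and $z_w$ times in $\xi_w$. Lemma 4.1(1) at the origin gives (1.1), because the factorials on the two sides agree. The case of a common positive index follows on replacing $(z,x,y)$ by $(z+x+y,-x,-y)$.

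(2) Let $r=\chi_u-\chi_v$. By (1), $\rho_r$ does not increase under a step $\chi_u-\chi_w$ or $\chi_w-\chi_v$. If $r_i=\chi_{u'}-\chi_{v'}$, then

$$r-r_i=(\chi_u-\chi_{u'})+(\chi_{v'}-\chi_v)$$

consists of at most two such steps. So replacing $r_i$ by $r$ does not increase $\rho_r$. Do this for every $i$. All points involved differ from $k$ by at most $j+1$ roots, so their coefficients are positive. □

Fix $k$, and identify the root $r=\chi_u-\chi_v$ with the arc from $u$ to $v$. For an integer $j\ge1$, call this arc *$j$-good* if

$$\rho_r(k+(j-1)r)\ge1.$$

By Lemma 5.1(1), a $j$-good arc is $i$-good for $1\le i\le j$. The next lemma finds a good arc across any cut on which the mean is well ahead of $k$.

**Lemma 5.2.** *Let $j\ge1$ and $k\ge(j+n)\mathbf 1$. If*

$$(m-k)(X)>\frac{n^2}4(j+n-2),$$

*then some $j$-good arc leaves $X$.*

*Proof.* The hypothesis implies $\emptyset\ne X\ne V$. Suppose that no $j$-good arc leaves $X$. For $u\in X$ and $v\notin X$, apply Lemma 4.3(1) at the point $k+(j-1)(\chi_u-\chi_v)$. We obtain $t^{uv}$ with

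$$t^{uv}_u>t^{uv}_v,\qquad|m(t^{uv})-k|\le(j-1)+(n-1).$$

After adding a multiple of $\mathbf 1$, we may assume $t^{uv}_u\ge0\ge t^{uv}_v$. Define componentwise

$$t=\max_{u\in X}\ \min_{v\notin X}\ t^{uv}.$$

Then $t\ge0$ on $X$ and $t\le0$ outside $X$. Lemma 4.4(1) and two applications of Lemma 4.4(2) give

$$(m-k)(X)\le(m(t)-k)(X)\le|m(t)-k|\le|X|\,(n-|X|)\,(j+n-2).$$

This contradicts the hypothesis. □

### 5.2 Moving toward the mean

We now route $x$ along good arcs. The use of cut conditions to route one vector in the direction of another comes from the network flow example in [11, Example 4.1].

**Lemma 5.3.** *Let $x\in Z$ and $k\ge n(|x|+1)\mathbf 1$. Suppose that*

$$(m-k)(X)\ge\tfrac12n^3x(X)\quad\text{whenever }x(X)>0.\tag{5.1}$$

*Then $a(k+x)\ge a(k)$.*

*Proof.* For every integer $q\ge1$,

$$\frac{n^2}4\bigl((n-1)q+n-2\bigr)\le\frac{n^2}4(2n-3)q<\frac{n^3}2q.$$

Lemma 5.2 therefore gives

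$$x(X)=q\ge1\ \Longrightarrow\ \text{some }(n-1)q\text{-good arc leaves }X.\tag{5.2}$$

We build a multiset of arcs in stages $q=|x|,|x|-1,\dots,1$, starting from the empty multiset. Let $h$ denote the sum of its roots. At the start of stage $q$ we will have $|x-h|=q$, and all arcs in the multiset will be $(n-1)q$-good.

In stage $q$, consider paths that traverse $(n-1)q$-good arcs forward and arcs of the multiset backward. Let $X$ be the set of vertices reachable from the positive support of $x-h$. We claim that $X$ meets the negative support of $x-h$.

Suppose not. Then $(x-h)(X)=q$. By the definition of $X$, no arc of the multiset enters or leaves $X$. Hence $h(X)=0$ and $x(X)=q$. Now (5.2) gives an $(n-1)q$-good arc leaving $X$, a contradiction.

Choose a simple path of the stated kind from the positive to the negative support of $x-h$. Insert its forward arcs with label $q$, and delete one copy of each backward arc. This decreases $|x-h|$ by one and preserves the stated properties.

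At the end, the roots in the multiset sum to $x$. Each label occurs at most $n-1$ times, and an arc with label $q$ is $(n-1)q$-good. List the roots as $r_1,r_2,\dots$ in nondecreasing order of label. The label of $r_i$ is at least $i/(n-1)$, so $r_i$ is $i$-good. By Lemma 5.1(2),

$$\rho_{r_i}(k+r_1+\dots+r_{i-1})\ge\rho_{r_i}(k+(i-1)r_i)\ge1.$$

Multiplying over $i$ gives $a(k+x)\ge a(k)$. □

### 5.3 The main theorems

*Proof of Theorem 3.1.* If $z(V)\ne d$, both sides vanish. Otherwise make the standard reduction.

Suppose first that $y$ dominates $x$. A tilt multiplies both sides of (1.1) by the same number. We may therefore assume that

$$m=z+\tfrac12(x+y).$$

If $x(X)>0$, then $(m-z)(X)\ge\frac12y(X)\ge\frac12n^3x(X)$. Thus (5.1) holds for $k=z$. By passing to complements, it also holds for $k=z+x+y$ with $-x$ in place of $x$. Lemma 5.3 gives

$$a(z+x)\ge a(z),\qquad a(z+y)\ge a(z+x+y),$$

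and (1.1) follows.

In general, $x=h_1+\dots+h_s$ with each $h_i$ dominated by $y$. By the first case, the ratio $a(k)/a(k+y)$ does not decrease along the points $k=z,\ z+h_1,\ \dots,\ z+x$. This is (1.1). The last assertion of the theorem follows from Lemma 2.1. □

The passage from midpoint convexity to Jensen's inequality in the next proof is due to Koutecký, Lassota and Ligthart [12]. We include the argument.

*Proof of Theorem 3.2.* (1) We may assume $x\in Z$, since otherwise the right side vanishes. The vector $qx$ dominates $x$, so $(qx,qx)$ is admissible. Apply Theorem 3.1 at $z-qx$.

(2) We may assume that all $a(k^i)$ are positive and, by approximation, that $p$ is full. Put $f=-\log a$. The desired inequality $f(z)\le\sum_i\lambda_if(k^i)$ is linear in $\lambda$. It therefore suffices to treat the vertices of the polytope of weights representing $z$. So assume that $k^1,\dots,k^s$ are affinely independent. In particular, $s\le n$.

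Subtract an affine function from $f$ so that $f(k^i)=0$ for all $i$. Let $P$ be the set of points of $z+n^3Z$ in the simplex spanned by the $k^i$.

We claim that each point $k=\sum_i\beta_ik^i$ of $P$ that is not a vertex is the midpoint of two distinct points of $P$. If two barycentric coordinates $\beta_i,\beta_j$ are at least $1/(2n)$, use $k\pm(k^i-k^j)/(2n)$. Otherwise some $\beta_i$ exceeds $1/2$, and we use $k^i$ and $2k-k^i$.

Choose an extreme point of the convex hull of the maximizers of $f$ on $P$. If it were the midpoint of two distinct points of $P$, both would be maximizers by (1), which is impossible. Hence it is a vertex of the simplex. Thus $f\le0$ on $P$, and in particular $f(z)\le0$. □

**Remark 5.1.** For $n\le4$, inequality (1.1) holds for all M-compatible $x,y\in Z$, with no margin. It suffices to take $n=4$. Up to permutation and negation, the integer points of a full-dimensional M-cone are generated by one of the sets

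$$\{\chi_1-\chi_2,\ \chi_1-\chi_3,\ \chi_1-\chi_4\},\qquad\{\chi_1-\chi_3,\ \chi_1-\chi_4,\ g\},$$

where $g=(1,1,-1,-1)$. After the standard reduction, telescoping reduces (1.1) to pairs of generators. Lemma 5.1(1) covers the pairs of roots. It also covers $(\chi_1-\chi_3,g)$, since $g=(\chi_1-\chi_4)+(\chi_2-\chi_3)$. By symmetry it covers $(\chi_u-\chi_v,g)$ for all $u\in\{1,2\}$ and $v\in\{3,4\}$. As $g$ is a sum of two such roots, the pair $(g,g)$ follows. ■

## 6 Concluding Remarks

The main open question is whether (1.1) holds for every stable form and every M-compatible pair. By Remark 3.1, a positive answer would describe all inequalities of this shape. It would also remove the restriction on $q$ in Theorem 3.2(1). The method of Section 5 cannot give this, because in Example 3.2 every unit exchange decreases the product of the two coefficients.

We have not optimized the constants $n^3$ and $2n^4$. In Theorem 3.1, $n$ may be replaced in (1.2) by the number of coordinates in which $x$ or $y$ is nonzero, since the other variables can first be removed by (S1). For the exchange axiom with even $n\ge4$, the best threshold lies between $n/2$ and $2n-1$.

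Finally, Example 3.1 excludes general Lorentzian polynomials, but it does not decide the case of matroids. It would be interesting to know whether Corollary 3.3 holds for the basis generating polynomial of every matroid.
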